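# When Does Sharpness-Aware Minimization Generalize Better Than Tuned SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) showed that two-layer convolutional ReLU networks trained with Sharpness-Aware Minimization (SAM) learn a signal of polylogarithmic strength, whereas stochastic gradient descent (SGD) with a small learning rate needs strength growing like $d^{1/4}$. We study how far this separation extends when the learning rate is tuned, and find a sharp transition in the width $m$. Let $n$ be the sample size, and let $\kappa=c_*/(1-c_*)\approx3.758$, where $c_*\in(0,1)$ solves $c=1-\arccos(c)/\pi$. Below width $n^{\kappa}$, a constant number of large steps lets plain mini-batch SGD approach the Bayes error at polylogarithmic signal strength. Above width $n^\kappa$, every non-increasing schedule under an explicit cap fails. Constant learning rates attain the same exponent when there is no label noise. Full-batch gradient descent fails for every non-increasing schedule, with no cap.

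## 1 Introduction

SAM (Foret et al., 2021) often generalizes better than SGD. Chen et al. (2023) gave a rigorous example in a model where each input contains a signal patch $\pm\mu$ and Gaussian noise in $\mathbb R^d$. At unit noise level, SGD succeeds only if $n\|\mu\|^4=\Omega(d)$. A stage of SAM followed by SGD succeeds once $\|\mu\|=\tilde\Omega(1)$.

Their lower bound for SGD assumes a small learning rate. In their Appendix A.2 they try larger rates, and conclude that tuning does not close the gap. That experiment, however, uses full batches. We ask whether the lower bound extends to mini-batch SGD with a tuned schedule. The answer depends on the width.

**Theorem 1.1 (Informal statement of Theorems 3.2, 4.1 and 4.2).** Let $p$ be the label flipping probability, let $d$ be large, and let $\tilde\Omega(1)\le\|\mu\|\le d^{1/4}/\mathrm{poly}(n,m)$. For fixed $\epsilon,\zeta>0$, the following hold with high probability.

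1. **For SGD with $m\le n^{\kappa-\zeta}$**, a constant number of large steps followed by small steps gives training loss at most $\epsilon$ and test error at most $p+\epsilon$. One large step suffices if $m\le n^{1-\zeta}$.
2. **For SGD with $m\ge n^{\kappa+\zeta}$**, each non-increasing schedule under the cap has test error at least $p+0.19$ for polynomially many iterations.
3. **For full-batch gradient descent**, each non-increasing schedule has test error at least $p+0.19$ at every iteration.

The paper makes three contributions.

- We show that plain SGD matches the signal requirement of SAM, up to logarithmic factors, in the model used to separate them.
- We extend the lower bound to large learning rates on wide networks, and identify the exact width exponent at which this extension becomes true.
- We identify the mechanism. Large steps on fresh mini-batches correlate the filters. Some later examples then activate no filter of their own class and cannot be memorized. Their gradients train the signal.

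**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Asymptotics are as $n\to\infty$, uniformly over filters, examples and iterations. "With high probability" means with probability $1-o(1)$. We set $\lambda=\log n$, $\delta=\lambda^{-3}$ and $N=nm$.

## 2 Preliminaries

### 2.1 Data Distribution

**Definition 2.1.** Fix $\mu\in\mathbb R^d$. Draw a uniform true label $\hat y\in\{\pm1\}$, and flip it with probability $p$ to obtain $y$. Independently draw $\xi\sim\mathcal N(0,\sigma_p^2I)$. One of the $P$ patches of the input $x$ equals $\hat y\mu$, and the others equal $\xi$.

This is the model of Chen et al. (2023). As in their gradient formulas and in Kou et al. (2023), the signal patch carries the true label. An example is *clean* if $y=\hat y$, and *flipped* otherwise.

### 2.2 Neural Network and Training Loss

With $\sigma(z)=\max\{z,0\}$, the network is

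$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{j,r},\hat y\mu\rangle)+(P-1)\sigma(\langle w_{j,r},\xi\rangle)\big].$$

We call $w_{j,r}$ a filter of class $j$. On $n$ independent examples, the training loss is $L_S(W)=n^{-1}\sum_i\log(1+e^{-y_if(W,x_i)})$. The test error is $L^{0-1}(W)=\mathbb P(yf(W,x)\le0)$.

### 2.3 Training Algorithm

The initial weights have independent $\mathcal N(0,\sigma_0^2)$ entries. Each epoch splits the data at random into $H=n/B$ batches of size $B$. We condition on these splits throughout. Iteration $s=0,1,\dots$ takes a gradient step on the mean loss of batch $\mathcal I_s$, with a deterministic learning rate $\eta_s>0$ and the convention $\sigma'(0)=1$. We say that it *visits* the examples in $\mathcal I_s$.

Put $\bar\sigma=(P-1)\sigma_p$. Replacing $(\mu,\xi,w,\sigma_0,\eta_s)$ by $(\mu/\bar\sigma,\xi/\sigma_p,\bar\sigma w,\bar\sigma\sigma_0,\bar\sigma^2\eta_s)$ leaves all outputs unchanged. We therefore take $P=2$ and $\sigma_p=1$. We call $\alpha_s=\eta_s/(Bm)$ the *step*.

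## 3 Result for SGD with Large Learning Rates

**Condition 3.1.** For a fixed constant $K$, which may be arbitrarily large:

1. The dimension satisfies $N^{10}\le d\le n^K$.
2. The width and batch size satisfy $m,B\ge\lambda^8$.
3. The signal satisfies $\lambda^3\le\|\mu\|\le(d/n)^{1/4}$.
4. The flipping probability satisfies $p\le1/10$.
5. The initialization satisfies $0<\sigma_0\le\lambda^{-4}d^{-1/2}$.

Up to constants and logarithms, item 3 is the range in which Chen et al. separate SAM from SGD. We have not optimized the exponents in the condition.

Let $T^*=n^K$ be the horizon, and let $\bar\alpha=1/(N^2\sqrt d)$ be the *cap*. A step $\alpha$ is

$$\textit{small}\ \text{ if }\ \alpha\le 1/d,\qquad \textit{large}\ \text{ if }\ \max\{N^3/d,\sigma_0\}\le\alpha\le\bar\alpha .$$

The steps in Chen et al.'s SGD theorem are $\tilde O(d^{-3/2})$, so they are small. Large steps exist for the initialization $\sigma_0=\tilde O(\sqrt n/d)$ of that theorem.

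Define

$$\phi(c)=1-\frac{\arccos c}{\pi},\qquad \bar c_0=0,\qquad \bar c_k=\frac1k\sum_{u<k}\phi(\bar c_u),\qquad \kappa_k=\frac{\bar c_k}{1-\bar c_k}.$$

Then $\kappa_1=1$, $\kappa_2=7/5$, and $\kappa_k$ increases to $\kappa$ (Lemma B.1).

**Theorem 3.2 (Finitely many large steps).** Fix $k\ge1$ and $\epsilon,\zeta>0$. Assume Condition 3.1 and $B\le n/(2k)$. Run SGD with a large step $\alpha$ for $k$ iterations and a small step $\beta$ afterwards. With high probability:

1. If $m\le n^{\kappa_k-\zeta}$, then $L_S(W^{(s)})\le\epsilon$ and $L^{0-1}(W^{(s)})\le p+\epsilon$ for all $s$ with $5H/(\beta\|\mu\|^2)\le s\le T^*$.
2. If $m\ge n^{\kappa_k+\zeta}$ and $nm^2\|\mu\|^4=o(d)$, then $L^{0-1}(W^{(s)})\ge p+0.19$ for all $s\le T^*$.

The signal requirement in part 1 is optimal up to logarithms, since all weights have test error at least $p+0.4\Phi(-\|\mu\|)$ (Lemma A.3). In two ranges of widths, we also show that no decay of the learning rate is needed.

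**Theorem 3.3 (Constant learning rate).** Fix $\epsilon,\zeta>0$, assume Condition 3.1, and run SGD with a constant large step $\alpha$ for $T$ epochs. Suppose that one of the following holds:

1. $m\le n^{1/4}$, $H\ge\lambda$, $p\le m^{-4}$, $\|\mu\|\ge m^5$ and $T=\lceil m^4\sqrt{d/n}/\|\mu\|^2\rceil$.
2. $n^2\le m\le n^{\kappa-\zeta}$, $\lambda^4\le H\le\lambda^5$, $p=0$ and $T=\lceil2/(\alpha\|\mu\|^2)\rceil$.

Then, with high probability, the final iterate satisfies $L_S\le\epsilon$ and $L^{0-1}\le p+\epsilon$.

The first case gives a polylogarithmic signal requirement at polylogarithmic width. The second reaches the exponent $\kappa$.

In both theorems the training loss tends to zero as $n$ grows, but we do not claim exact interpolation. A vanishing fraction of the examples is never memorized, and these examples drive the result.

### 3.1 Analysis of Filter Alignment

We use the signal-noise decomposition of Cao et al. (2022) and Kou et al. (2023), without their normalizing factors. With $g_i^{(s)}=1/(1+e^{y_if(W^{(s)},x_i)})$, the iterates are

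$$w_{j,r}^{(s)}=w_{j,r}^{(0)}+j\gamma_{j,r}^{(s)}\mu+j\sum_i\rho_{j,r,i}^{(s)}y_i\xi_i .\tag{3.1}$$

The coefficients start at zero and obey

$$\begin{aligned}
\gamma_{j,r}^{(s+1)}&=\gamma_{j,r}^{(s)}+\alpha_s\sum_{i\in\mathcal I_s}g_i^{(s)}y_i\hat y_i\,\sigma'(\langle w_{j,r}^{(s)},\hat y_i\mu\rangle),\\
\rho_{j,r,i}^{(s+1)}&=\rho_{j,r,i}^{(s)}+\alpha_sg_i^{(s)}\sigma'(\langle w_{j,r}^{(s)},\xi_i\rangle)\,\mathbf 1\{i\in\mathcal I_s\}.
\end{aligned}$$

Call example $i$ *dead* at iteration $s$ if $\langle w^{(s)}_{y_i,r},\xi_i\rangle<0$ for every $r$. The noise of a dead example cannot give it a positive margin. At initialization, an example is dead with probability $2^{-m}$. Large steps make this probability polynomial in $1/m$.

**Lemma 3.4 (Informal statement of Lemmas B.2, B.3 and D.1).** After $k$ large steps, any two filters of the same class have cosine close to $\bar c_k$. An unvisited example is then dead with probability $m^{-1/\kappa_k+o(1)}$.

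Two filters with cosine $c$ are both activated by fresh noise with probability $\phi(c)/2$, so their updates have cosine close to $\phi(c)$. This gives the recursion for $\bar c_k$. Dead examples appear when $nm^{-1/\kappa_k}$ is large, which gives the critical width.

It remains to show that enough of them stay dead and that the clean ones outweigh the flipped ones. Survival is most delicate for a constant step, because each example that revives moves the filters and may revive others. Appendix D.2 handles this with a martingale that reveals a noise vector only when it activates a filter.

## 4 Result for Wide Networks and Full Batches

**Theorem 4.1 (Wide networks).** Fix $\zeta>0$. Assume Condition 3.1, $m\ge n^{\kappa+\zeta}$ and $nm^2\|\mu\|^4=o(d)$. For each non-increasing schedule with $\alpha_0\le\bar\alpha$, with high probability $L^{0-1}(W^{(s)})\ge p+0.19$ for all $s\le T^*$.

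The signal assumption holds, for example, whenever $\|\mu\|\le d^{1/5}$. By Theorems 3.2 and 3.3, the exponent $\kappa$ cannot be lowered, even for constant schedules.

**Theorem 4.2 (Full batches).** Assume Condition 3.1, $B=n$ and $n\|\mu\|^4=o(d)$. For each non-increasing schedule, however large its steps, with high probability $L^{0-1}(W^{(s)})\ge p+0.19$ for all $s\ge0$.

Thus, for $m\le n^{1-\zeta}$, batch size $n/2$ can succeed where batch size $n$ cannot. A full-batch learning rate sweep does not detect the effect.

### 4.1 Persistence of Noise Memorization

The lower bounds show that every contribution of an example to the signal comes with a contribution to its noise coefficients. For wide networks, the key step is the following.

**Lemma 4.3 (Informal statement of Lemma C.1).** Under a non-increasing schedule below the cap, if no example is dead at its first visit, then none is dead at a later visit.

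During the first epoch, no schedule below the cap pushes the cosines above $c_*+o(1)$. Hence the hypothesis holds when $m\ge n^{\kappa+\zeta}$.

## 5 Related Work

**Sharpness-aware minimization.** Chen et al. (2023) is the closest work. The idea that deactivating noise patches lets the signal be learned is theirs, and we show that SGD can produce such deactivation by itself. Baek et al. (2024) study SAM under label noise, and Sun and Lin (2026) give generalization bounds for SAM with interpolating networks. Wen et al. (2023) and Schliserman et al. (2025) exhibit failures of sharpness minimization in other models.

**Large learning rates.** Li et al. (2019) prove a benefit of a large initial rate, modeling SGD noise by injected Gaussian noise. Lu et al. (2023) show that oscillation helps ReLU$^2$ networks learn weak features under the squared loss, assuming that the output keeps oscillating around the label. We analyze the actual mini-batch iteration for ReLU and the logistic loss, with no assumption on the trajectory. Emmanouilidis et al. (2026) prove convergence of large-step SGD under a condition that excludes frozen neurons. Amir et al. (2021) separate SGD from full-batch descent in convex optimization.

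**Benign overfitting and neuron alignment.** Kou et al. (2023) establish the threshold $n\|\mu\|^4\asymp d$ for small-step gradient descent. Theorem 4.2 removes the step restriction from their lower bound when $d$ is large. Its proof adapts the loss-ratio argument of Chatterji and Long (2021) and Frei et al. (2022). Dana et al. (2025) relate fitting nearly orthogonal data to the presence of an active neuron for each example. Boursier and Flammarion (2025) show that early alignment can prevent interpolation and improve generalization. The map $\phi$ is the degree-zero arc-cosine kernel of Cho and Saul (2009). Daniely et al. (2016) iterate such maps over depth, whereas here the iteration runs over mini-batches.

## 6 Conclusion

Among non-increasing schedules below the cap, the SGD lower bound of Chen et al. extends to widths above $n^{\kappa}$ and fails to extend to widths below it. Our results do not cover mini-batch steps above the cap, increasing schedules, or dimensions near $n^2$. For constant learning rates, the widths between $n^{1/4}$ and $n^2$ and a constant flipping probability also remain open.

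## Appendix A: Preliminary Lemmas

Condition 3.1 holds throughout, and $n$ is sufficiently large. We omit the iteration index when it is clear.

We use **Slepian's inequality** (Slepian, 1962). If centered Gaussian vectors $X,X'$ have equal coordinate variances and $\mathbb EX_aX_b\le\mathbb EX'_aX'_b$ for all $a,b$, then $\mathbb P(X_a\le t_a\ \forall a)\le\mathbb P(X'_a\le t_a\ \forall a)$ for all thresholds $(t_a)$.

**Lemma A.1.** With high probability:

1. For distinct $z,z'$ among the $2m+n$ vectors $w^{(0)}_{j,r}/\sigma_0$ and $\xi_i$,
$$|\|z\|^2-d|\le\lambda\sqrt d,\qquad|\langle z,z'\rangle|\le\lambda\sqrt d,\qquad|\langle z,\mu\rangle|\le\lambda\|\mu\|.$$
2. Each batch of the first epoch has at least $0.44B$ clean examples of each class and at most $0.11B$ flipped examples.

*Proof.* By the Bernstein, Gaussian and Hoeffding tail bounds, each of these polynomially many inequalities fails with probability $e^{-\Omega(\lambda^2)}$. ∎

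All deterministic estimates below take place on this event. Conditional probabilities are computed without conditioning on it.

The Gram matrix of the vectors in part 1 is within $(2m+n)\lambda\sqrt d\le d/N^3$ of $dI$ in operator norm. So linear combinations $z_a,z_b$ with coefficient vectors $a,b$ satisfy

$$|\langle z_a,z_b\rangle-d\langle a,b\rangle|\le dN^{-3}\|a\|\|b\|.\tag{A.1}$$

Let $A_i^{(s)}=\sum_{u<s:\,i\in\mathcal I_u}\alpha_ug_i^{(u)}$. If $\Delta$ denotes the change over an interval of iterations, then $0\le\Delta\rho_{j,r,i}\le\Delta A_i$ and $|\Delta\gamma_{j,r}|\le\sum_i\Delta A_i$. Since $\|\mu\|^2\le\sqrt d$,

$$\max\Big\{|\langle\Delta w_{j,r},\mu\rangle|,\ \big|\langle\Delta w_{j,r},\xi_i\rangle-jy_i\Delta\rho_{j,r,i}\|\xi_i\|^2\big|\Big\}\le2\lambda\sqrt d\sum_{i'}\Delta A_{i'}.\tag{A.2}$$

At initialization, all inner products of filters with $\mu$ and the $\xi_i$ have absolute value at most $\delta$.

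Define $R=m\lambda^2/d\le\bar\alpha$, and

$$M_i=\frac{\|\xi_i\|^2}{m}\sum_r\rho_{y_i,r,i},\qquad G_j=\frac1m\sum_r\big[\sigma(\langle w_{j,r},j\mu\rangle)-\sigma(\langle w_{-j,r},j\mu\rangle)\big].$$

**Lemma A.2.** Let the schedule be non-increasing with $\alpha_0\le\bar\alpha$. Let $s\le T^*$, and suppose that $\max_{j,r}|\gamma_{j,r}|\|\mu\|^2\le(K+3)\lambda$ at all iterations up to $s$.

1. For $u\le u'\le s+1$, we have $\rho^{(u')}_{j,r,i}-\rho^{(u)}_{j,r,i}\le R/2+1.5\alpha_u$. In particular, $\rho^{(u')}_{j,r,i}\le2\bar\alpha$.
2. At all iterations up to $s$,
$$\langle w_{j,r},\mu\rangle=j\gamma_{j,r}\|\mu\|^2+o(1),\qquad\langle w_{j,r},\xi_i\rangle=jy_i\rho_{j,r,i}\|\xi_i\|^2+o(1),$$
$$y_if(W,x_i)=y_i\hat y_iG_{\hat y_i}+M_i+o(1),\qquad |G_j|=O(\lambda),\qquad\|w_{j,r}\|=o(1).$$

*Proof.* We prove the two parts together by induction.

Suppose that all $\rho_{j,r,i}\le2\bar\alpha$ at an iteration up to $s$. In (3.1), the terms omitted from the two inner products total at most

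$$\delta+2n\bar\alpha\lambda\sqrt d+(K+3)\lambda^2/\|\mu\|=o(1).$$

The margin formula and the bound on $G_j$ follow. By (A.1), $\|w_{j,r}\|=O(\sigma_0\sqrt d+\lambda/\|\mu\|+\bar\alpha\sqrt{nd})=o(1)$.

Now suppose that part 2 holds before iteration $u'$. Consider a coefficient that has reached $R/2$. If $j=-y_i$, its filter is inactive on $\xi_i$, so it stops growing. If $j=y_i$, then $M_i\ge\lambda^2/3$ and $g_i\le e^{-\lambda^2/4}$. The increase of any coefficient from $u$ to $u'$ is therefore at most

$$R/2+\alpha_u+(T^*+1)\alpha_ue^{-\lambda^2/4}\le R/2+1.5\alpha_u.\qquad∎$$

**Lemma A.3.**

1. If $j\langle w_{j,r},\mu\rangle\ge b>0$ for all $j,r$, then $L^{0-1}(W)\le p+\max_{j,r}\|w_{j,r}\|/b$.
2. Every $W$ satisfies $L^{0-1}(W)\ge p+0.4\Phi(-\|\mu\|)$.
3. If an iterate satisfies $m^{-1}\sum_{j,r}\rho_{j,r,i}\ge\theta A_i$ for all $i$, where $\theta>0$ and $n\|\mu\|^4=o(\theta^2d)$, then $L^{0-1}(W)\ge p+0.19$.

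*Proof.* Put $\mathcal E=\mathbb P(\hat yf\le0)$. Then $p+(1-2p)\mathcal E\le L^{0-1}\le p+\mathcal E$.

In part 1, $\hat yf\ge b-m^{-1}\sum_r\sigma(\langle w_{-\hat y,r},\xi\rangle)$. Markov's inequality gives the claim.

For the other parts, let $v=m^{-1}\sum_{j,r}jw_{j,r}$. Since $\sigma(z)-\sigma(-z)=z$,

$$f(W,(\mu,\xi))-f(W,(-\mu,-\xi))=\langle v,\mu+\xi\rangle .$$

When the right side is nonpositive, at least one of the two inputs has $\hat yf\le0$. Hence $\mathcal E\ge\frac12\Phi(-\langle v,\mu\rangle/\|v\|)$, and $\mathcal E\ge1/2$ if $v=0$. This proves part 2.

For part 3, use (3.1) to write $v=z_a+\Gamma\mu$. The coefficient of $\xi_i$ has absolute value at least $\theta A_i$, so $|\Gamma|\le2\sum_iA_i\le2\sqrt n\|a\|/\theta$. By (A.1), $\|z_a\|=(1+o(1))\sqrt d\|a\|$. Therefore

$$|\Gamma|\|\mu\|\le|\Gamma|\|\mu\|^2=o(\|z_a\|),\qquad|\langle z_a,\mu\rangle|\le\lambda\|\mu\|\sqrt{2m+n}\,\|a\|=o(\|z_a\|).$$

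Thus $\langle v,\mu\rangle/\|v\|=o(1)$, and $L^{0-1}\ge p+0.2-o(1)$. ∎

## Appendix B: Proofs for Filter Alignment

**Lemma B.1.** The map $\phi$ has a unique fixed point $c_*$ in $(0,1)$, and $0.75<c_*<0.79$. It is $0.54$-Lipschitz on $[-0.8,0.8]$. The sequence $\bar c_k$ increases strictly to $c_*$.

*Proof.* The map is increasing, and strictly convex on $[0,1]$. It satisfies $\phi(0)=1/2$, $\phi(0.75)>0.75$, $\phi(0.79)<0.79$ and $\phi(1)=1$. This gives the fixed point, and $c<\phi(c)<c_*$ on $[0,c_*)$. The Lipschitz bound follows from $\phi'(c)=1/(\pi\sqrt{1-c^2})$.

Finally, $\bar c_{k+1}=\bar c_k+(\phi(\bar c_k)-\bar c_k)/(k+1)$. So the sequence increases and stays below $c_*$. Its limit is a fixed point because the harmonic series diverges. ∎

For independent standard normal variables $Z,Y_1,\dots,Y_m$, define

$$Q_h(c)=\mathbb P\big(\sqrt c\,Z+\sqrt{1-c}\,\max_rY_r\le-h\big),\qquad Q=Q_0 .$$

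**Lemma B.2.** For fixed $c\in(0,1)$ and $h\ge0$, we have $Q_h(c)=m^{-(1-c)/c+o(1)}$ and $Q(c+O(\delta))=(1+o(1))Q(c)$.

*Proof.* With probability at least $1/2$, $\max_rY_r\le\sqrt{2\log m}$. Hence

$$Q_h(c)\ge\tfrac12\Phi\Big(-\big(h+\sqrt{2(1-c)\log m}\big)/\sqrt c\Big).$$

For fixed $a\in(0,1)$, we have $\mathbb P(\max_rY_r\le\sqrt{2(1-a)\log m})\le\exp(-m^{a+o(1)})$. Hence

$$Q_h(c)\le\exp(-m^{a+o(1)})+\Phi\big(-\sqrt{2(1-a)(1-c)\log m/c}\big).$$

Letting $a\downarrow0$ proves the first claim.

Next, $Q(c)$ is the integral of $\Phi(x)^m$ against the $\mathcal N(0,c/(1-c))$ density. Changing $c$ by $O(\delta)$ multiplies this density by $1+O(\delta\lambda^2)$ on $|x|\le\lambda$. The rest of the line contributes $e^{-\Omega(\lambda^2)}=o(Q(c))$. ∎

**Lemma B.3.** Suppose that all steps are at most $\bar\alpha$. Define

$$\omega_u=\alpha_u^2B/8,\qquad\Omega_s=\sigma_0^2+\sum_{u<s}\omega_u,\qquad c_s=\frac1{\Omega_s}\sum_{u<s}\omega_u\phi(c_u).$$

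Then $0\le c_s<c_*$. With high probability, $g_i=1/2+O(\delta)$ at the first visit of each example, and for all $s\le H$:

1. $\|w_{j,r}^{(s)}\|^2=(1+O(\delta))d\,\Omega_s$.
2. Distinct filters of the same class have cosine $c_s+O(\delta)$.
3. Filters of opposite classes have cosine at least $-1/2-O(\delta)$.

*Proof.* The range of $c_s$ follows by induction, since $\phi$ maps $[0,c_*)$ into itself.

During the first epoch, $\sum_iA_i\le n\bar\alpha$. By (A.2), all preactivations of an unvisited example are $O(\delta)$. This gives the claim about $g_i$.

The filters are almost surely nonzero, because their initial values lie outside the span of the data. Fix two filters, possibly equal, and let $\chi_u$ be their cosine at iteration $u$. For $u<H$ and given $W^{(u)}$, the noise vectors in $\mathcal I_u$ are independent standard Gaussians. Each activates both filters with probability $\phi(\chi_u)/2$. By Hoeffding's inequality, the fraction that do so is within $\delta$ of this value, except with probability $2e^{-2B\delta^2}\le2e^{-2\lambda^2}$. Take a union bound over all pairs and all $u<H$.

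By Cauchy–Schwarz, the signal term in (3.1) has norm at most

$$B\|\mu\|\sum_{u<s}\alpha_u\le\|\mu\|\sqrt{8n\Omega_s}=O(\delta\sqrt{d\,\Omega_s}).$$

The other coefficients have squared norm at most $8\Omega_s$. Thus (A.1) gives

$$\frac{\langle w^{(s)}_{j,r},w^{(s)}_{j',r'}\rangle}{d}=\sigma_0^2\mathbf 1\{(j,r)=(j',r')\}+jj'\sum_{u<s}\omega_u\phi(\chi_u)+O(\delta\Omega_s).$$

Equal filters give part 1. For distinct filters we obtain, with a constant $C$,

$$\Big|\chi_s-\frac{jj'}{\Omega_s}\sum_{u<s}\omega_u\phi(\chi_u)\Big|\le C\delta .$$

If $j=j'$, induction gives $|\chi_s-c_s|\le3C\delta$, because $1+3(0.54)<3$. If $j\ne j'$, then $\phi\ge0$ gives $\chi_u\le C\delta$ for all $u$. So $\phi(\chi_u)\le1/2+O(\delta)$, and part 3 follows. ∎

Let $D_0$ be the set of examples that are dead at their first visit.

**Lemma B.4.** Suppose that all steps are at most $\bar\alpha$, and that $c_s\le c+O(\delta)$ for all $s<H$ and a fixed $c\in(0,c_*]$. With high probability, $|D_0|\le nm^{-0.26}$. If also $m\ge n^{c/(1-c)+\zeta}$, then with high probability $D_0=\emptyset$.

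*Proof.* For $s<H$, an example in $\mathcal I_s$ is independent of $W^{(s)}$. If $W^{(s)}$ satisfies Lemma B.3(2), Slepian's inequality bounds the conditional probability that the example is dead by $Q(c+O(\delta))=m^{-(1-c)/c+o(1)}$. Both claims follow from Markov's inequality, since $(1-c)/c>0.265$. ∎

## Appendix C: Proofs for the Lower Bounds

### C.1 Wide Networks

**Lemma C.1.** Let the schedule be non-increasing with $\alpha_0\le\bar\alpha$, and suppose that $D_0=\emptyset$. Then no example is dead at any of its visits up to $T^*$. If also $nm^2\|\mu\|^4=o(d)$, then $L^{0-1}(W^{(s)})\ge p+0.19$ for all $s\le T^*$.

*Proof.* Suppose that the first claim and the hypothesis of Lemma A.2 hold before iteration $s$. Each earlier visit updated a filter of the example's class, so

$$A_i^{(s)}\le\sum_r\rho^{(s)}_{y_i,r,i}\le2m\bar\alpha.\tag{C.1}$$

Hence $|\gamma_{j,r}|\|\mu\|^2\le2N\bar\alpha\sqrt d=2/N$ up to $s$. So Lemma A.2 applies up to $s$, with $G_j=o(1)$.

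Let $i\in\mathcal I_s$. If this is its first visit, it is not dead. Otherwise, let $u$ be its previous visit. There are at most $2n$ visits in $[u,s)$, so the error in (A.2) on this interval is at most $4n\lambda\sqrt d\,\alpha_u=o(1)$.

If some filter of class $y_i$ had inner product at least $1$ with $\xi_i$ at iteration $u$, it is still active. If none did, then $M_i^{(u)}\le1+o(1)$ and $g_i^{(u)}\ge1/5$. A filter of class $y_i$ that was active at $u$ then gained at least $\alpha_ud/6$, which exceeds the error. In both cases $i$ is not dead, and the induction closes.

The last claim follows from (C.1) and Lemma A.3(3) with $\theta=1/m$. ∎

*Proof of Theorem 4.1.* Apply Lemma B.4 with $c=c_*$, and then Lemma C.1. ∎

### C.2 Full Batches

*Proof of Theorem 4.2.* Let $U_i=\{r:\langle w^{(0)}_{y_i,r},\xi_i\rangle\ge0\}$. By Hoeffding's inequality, with high probability $|U_i|\ge m/3$ for all $i$. We show by induction on $s\ge1$ that

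$$\rho_{y_i,r,i}=A_i\ \text{ for } r\in U_i,\qquad\max_iA_i\le7\min_iA_i .$$

Both hold at $s=1$, where $A_i=(1/2+o(1))\alpha_0$.

Suppose that they hold at $s$. The error in (A.2) on $[0,s)$ is at most $14n\lambda\sqrt d\,A_i=o(A_id)$. So the filters in $U_i$ are still active, and the first claim persists. Also,

$$(1/3-o(1))A_id-O(\delta)\le y_if(W,x_i)\le(1+o(1))A_id+O(\delta).$$

Take examples $i,i'$. If $A_{i'}\ge4A_i$, the margin of $i'$ is at least that of $i$ minus $O(\delta)$. Then $g_{i'}\le2g_i$, and $A_{i'}\le7A_i$ persists. Otherwise,

$$A_{i'}^{(s+1)}\le4A_i^{(s)}+\alpha_0\le7A_i^{(s)}.$$

This closes the induction. Apply Lemma A.3(3) with $\theta=1/3$, which also covers $s=0$. ∎

## Appendix D: Proofs for SGD with Large Learning Rates

**Lemma D.1.** Let $1\le k\le H$, where $k$ may grow with $n$. Consider a non-increasing schedule whose first $k$ steps equal a large $\alpha$, and whose remaining steps in the first epoch are small. With high probability:

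1. $c_s=\bar c_{\min\{s,k\}}+O(\delta)$ for $s\le H$.
2. For $1\le s\le k$,
$$0.15\alpha sB\le\gamma_{j,r}\le\alpha sB,\qquad j\langle w_{j,r},\mu\rangle>0,\qquad\tfrac13\alpha\sqrt{sBd}\le\|w_{j,r}\|\le\alpha\sqrt{sBd}.$$
3. An example in the first $k$ batches and outside $D_0$ has $M_i\ge\lambda^2$ after its first visit. While Lemma A.2 applies, its later visits add at most $\alpha_k/n$ in total to $A_i$.

*Proof.* Relative to $\omega_0$, the initialization has weight at most $8/B$, and the small steps have total weight at most $n/N^6$. Both are $O(\delta)$. Part 1 follows from the Lipschitz induction used in Lemma B.3.

Each filter is active on at least one of $\pm\mu$. By Lemmas A.1 and B.3, each of the first $k$ steps therefore increases $\gamma_{j,r}$ by at least

$$\alpha B(0.49\cdot0.44-0.51\cdot0.11)\ge0.15\alpha B .$$

The other terms of $\langle w_{j,r},\mu\rangle$ total at most $(\sigma_0+\alpha sB)\lambda\|\mu\|=o(\alpha sB\|\mu\|^2)$. The norm bounds follow from Lemma B.3(1). This proves part 2.

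In part 3, the first visit makes some $\rho_{y_i,r,i}\ge0.49\alpha$. So $M_i\ge N^3/(3m)\ge\lambda^2$, and all later visits have $g_i\le e^{-\lambda^2/2}$. ∎

### D.1 Finitely Many Large Steps

Part 2 of Theorem 3.2 follows from Lemma D.1(1), Lemma B.4 with $c=\bar c_k$, and Lemma C.1. We now assume the hypotheses of part 1.

#### D.1.1 First Stage

Let $F$ be the set of examples outside the first $k$ batches, so $|F|\ge n/2$. Define the following sets.

- $D$ consists of $D_0\setminus F$ and the examples in $F$ that are dead at iteration $k$.
- $\mathcal C_j$ consists of the clean $i\in D\cap F$ with $y_i=j$ and $j\langle\mu,\xi_i\rangle\le0$.
- $\mathcal B_j$ consists of the flipped $i\in D$ with $\hat y_i=j$.

Put $q=Q(\bar c_k)$ and $h_0=\alpha\sqrt d/N$. By Lemma B.2, $nq\to\infty$ and $q\le m^{-1/4}\le\lambda^{-2}$.

**Lemma D.2.** With high probability:

1. $|\langle w^{(k)}_{y_i,r},\xi_i\rangle|\ge h_0$ for all $i\in F$ and all $r$.
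2. $|D|\le2nq$, and $|\mathcal C_j|\ge\max\{1,4|\mathcal B_j|\}$ for both $j$.

*Proof.* Condition on $W^{(k)}$ having the norms, cosines and signs given by Lemmas B.3 and D.1. The examples in $F$ remain independent with their original law.

Each of the at most $N$ inequalities in part 1 fails with probability $O(h_0/(\alpha\sqrt{Bd}))=O(1/(N\sqrt B))$. A union bound proves part 1.

By Slepian's inequality in both directions and Lemma B.2, an example in $F$ is dead with probability $(1+o(1))q$, whatever its labels. The variable $j\langle\mu,\xi_i\rangle$ has positive covariance with every $\langle w_{j,r}^{(k)},\xi_i\rangle$. Comparing it with an independent Gaussian, Slepian's inequality shows that also requiring it to be nonpositive costs at most a factor $2$. Hence, for $i\in F$,

$$\mathbb P(i\in\mathcal C_j)\ge(1-o(1))\frac{1-p}{4}q\ge0.22q,\qquad\mathbb P(i\in\mathcal B_j)\le(0.05+o(1))q .$$

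Chebyshev's inequality now gives, with high probability,

$$|D\cap F|=(1+o(1))|F|q,\qquad|\mathcal C_j|\ge0.21|F|q,\qquad|\mathcal B_j\cap F|\le0.051|F|q .$$

Finally, fix $c'\in(\bar c_{k-1},\bar c_k)$. As in Lemma B.4, an example outside $F$ is dead at its first visit with conditional probability at most $Q(c')=o(q)$. By Markov's inequality, $|D\setminus F|=o(nq)$ with high probability. Part 2 follows. ∎

#### D.1.2 Second Stage

For $s\ge k$, a prime denotes the change since iteration $k$. Put $\Gamma_j=\sum_{i:\hat y_i=j}y_i\hat y_iA_i'$. Condition 3.1 and $\alpha\ge N^3/d$ give

$$\beta=o(R),\qquad nR=o(\alpha),\qquad nR\lambda\sqrt d=o(h_0),\qquad n^2R\|\mu\|^2=o(1).\tag{D.1}$$

**Lemma D.3.** On the preceding events, for $k\le s\le T^*$,

$$\gamma_{j,r}'=\Gamma_j,\qquad-2nR\le\Gamma_j\le(K+2)\lambda/\|\mu\|^2 .\tag{D.2}$$

Moreover, $A_i'\le R$ for $i\notin D$. If $s\ge5H/(\beta\|\mu\|^2)$, then $\Gamma_j\|\mu\|^2\ge0.4-o(1)$.

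*Proof.* Statement (D.2) is trivial at $k$. Suppose that it holds up to $s$. Since $\alpha kB\|\mu\|^2=o(1)$, Lemma A.2 applies, and all $\rho'_{j,r,i}\le R$ up to $s+1$.

*Step 1: the signal activations are fixed.* By (D.1), at iterations $k,\dots,s$,

$$j\langle w_{j,r},\mu\rangle\ge(0.15\alpha kB-2nR)\|\mu\|^2-(\sigma_0+\alpha kB+nR)\lambda\|\mu\|>0 .$$

So $\hat y_i\mu$ activates exactly the filters of class $\hat y_i$. This gives $\gamma'_{j,r}=\Gamma_j$ at $s+1$, and $G_j=\Gamma_j\|\mu\|^2+o(1)$ up to $s$.

*Step 2: the examples in $\mathcal C_j$ stay dead.* For $i\in F$, equations (3.1) and (D.1) give

$$\langle w_{y_i,r},\xi_i\rangle=\langle w^{(k)}_{y_i,r},\xi_i\rangle+\rho'_{y_i,r,i}\|\xi_i\|^2+\Gamma_{y_i}y_i\langle\mu,\xi_i\rangle+o(h_0).\tag{D.3}$$

For $i\in\mathcal C_j$, the first term is at most $-h_0$, and the third is at most $2nR\lambda\|\mu\|=o(h_0)$. The second vanishes until the filter is first active. So it never becomes active, and $M_i=0$.

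*Step 3: $A_i'\le R$ up to $s+1$ for $i\notin D$.* If $i\notin F$, use Lemma D.1(3). If $i\in F$, choose $r$ for which the first term in (D.3) is at least $h_0$. It suffices to show that this filter stays active, since then $A_i'=\rho'_{y_i,r,i}\le R$. Suppose that it has been active so far.

If $A_i'd\ge1$, the second term in (D.3) is at least $1/2$ and the third is $o(1)$. So the filter is active.

If $A_i'd<1$, let $t$ be the number of visits to $i$ so far. Then $|\Gamma_j|\le(t+1)n\beta$ for both $j$. Put $t_0=\lceil5/(\beta d)\rceil\le6/(\beta d)$. At each of the first $\min\{t,t_0\}$ visits, the same bound gave $|\Gamma_j|\|\mu\|^2\le6n\|\mu\|^2/d=o(1)$, and we had $M_i\le1+o(1)$. So $g_i\ge1/5$ at those visits. Since $A_i'd<1$, this forces $t<t_0$ and $t\beta\le5A_i'$. The third term in (D.3) therefore has absolute value at most

$$(5A_i'+\beta)n\lambda\|\mu\|\le A_i'd/2+o(h_0),$$

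and the filter is again active.

*Step 4: the upper bound in (D.2).* One iteration changes $\Gamma_j\|\mu\|^2$ by $o(1)$, and only clean examples of class $j$ increase it. Whenever it is at least $(K+1)\lambda$, these examples have $g_i\le2n^{-K-1}$. All such iterations together add $O(\beta\|\mu\|^2)=o(1)$.

*Step 5: the lower bound in (D.2).* Define

$$\tilde\Gamma_j=\sum_{i\text{ clean},\ y_i=j}A_i'-\sum_{i\in\mathcal B_j}A_i' .$$

By Step 3, $\tilde\Gamma_j-nR\le\Gamma_j\le\tilde\Gamma_j$. An epoch, or part of one, changes $\tilde\Gamma_j$ by at most $n\beta$.

Suppose that a complete epoch after the first starts with $\tilde\Gamma_j\|\mu\|^2\le0.4$. By Steps 1 and 2, every $i\in\mathcal C_j$ has margin at most $0.4+o(1)$ during it, so $g_i\ge0.35$. The epoch therefore increases $\tilde\Gamma_j$ by at least

$$\beta(0.35|\mathcal C_j|-|\mathcal B_j|)\ge0.1\beta .$$

It follows that $\tilde\Gamma_j\ge-n\beta$ at the start of each epoch and $\tilde\Gamma_j\ge-2n\beta$ at all times. Thus $\Gamma_j\ge-2nR$, and the induction closes.

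The same drift makes $\tilde\Gamma_j\|\mu\|^2$ exceed $0.4$ within $2+10n+4/(\beta\|\mu\|^2)\le5/(\beta\|\mu\|^2)$ epochs. Afterwards it stays above $0.4-2n\beta\|\mu\|^2$. This proves the last claim. ∎

#### D.1.3 Test Error and Training Loss

*Proof of Theorem 3.2(1).* Let $s$ be in the stated range. Lemmas A.2 and D.3 give $j\langle w_{j,r},\mu\rangle\ge0.3$ and $\|w_{j,r}\|=o(1)$. By Lemma A.3(1), the test error is at most $p+o(1)$.

Every example has loss $O(\lambda)$, so $D$ contributes $O(q\lambda)=o(1)$ to $L_S$.

For $i\notin D$, consider the last $t_1=\lceil1/(n^2\beta\|\mu\|^2)\rceil$ complete epochs before $s$. Since $A_i'\le R$, one of its visits in these epochs has

$$g_i\le R/(\beta t_1)\le n^2R\|\mu\|^2=o(1).$$

Its margin at that visit therefore tends to infinity. From then until $s$, $M_i$ does not decrease, and $G_j$ changes by at most $(t_1+1)n\beta\|\mu\|^2+o(1)=o(1)$. So its loss at iteration $s$ is $o(1)$. ∎

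### D.2 Constant Learning Rate

Put $V=\alpha\sqrt{nd}$. In both cases of Theorem 3.3, $TH\le T^*$. We use Lemma D.1 with $k=H$.

While Lemma A.2 applies, all $\rho_{j,r,i}\le2\alpha$. Consequently,

$$\gamma_{j,r}\ge0.1\alpha n\quad\Longrightarrow\quad j\langle w_{j,r},\mu\rangle\ge\gamma_{j,r}\|\mu\|^2-3\alpha n\lambda\|\mu\|\ge\tfrac12\gamma_{j,r}\|\mu\|^2 .\tag{D.4}$$

#### D.2.1 Narrow Networks

Assume case 1 of Theorem 3.3. Up to iteration $TH$ we have $|\gamma_{j,r}|\le\alpha nT$, so

$$|\gamma_{j,r}|\|\mu\|^2\le2m^4V=o(1),\qquad|\gamma_{j,r}|\|\mu\|\le2V/m .$$

Thus Lemma A.2 applies throughout, with $G_j=o(1)$.

Let $s_0=H-\lceil H/\lambda\rceil$, and let $J$ be the union of batches $s_0,\dots,H-1$. Then $n/\lambda\le|J|\le2n/\lambda$. Let $\nu$ be the standard Gaussian measure, and define the decreasing cones

$$\mathcal K_s=\{z\in\mathbb R^d:\langle w_{j,r}^{(u)},z\rangle<0\text{ for all }j,r\text{ and }s_0\le u<s\},\qquad s\ge s_0 .$$

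**Lemma D.4.** With high probability, $\nu(\mathcal K_{TH})\ge m^{-3}$.

*Proof.* At iteration $s_0$, all filter norms lie in $[V/4,V]$. Afterwards, the coefficients of examples in $J\cup D_0$ change by at most $2\alpha$, and the others by at most $\alpha/n$. Lemma B.4 gives $|D_0|\le n/\lambda^2$. By (A.1),

$$\|w_{j,r}^{(s)}-w_{j,r}^{(s_0)}\|=O(V/\sqrt\lambda)\qquad(s_0\le s\le TH).\tag{D.5}$$

Fix such a trajectory and draw an independent $z\sim\nu$. By a Gaussian tail bound and a union bound, there is a constant $h=h(K)$ such that, except with probability $1/n$,

$$\langle w_{j,r}^{(s)}-w_{j,r}^{(s_0)},z\rangle<h\|w_{j,r}^{(s_0)}\|\qquad\text{for all }j,r\text{ and }s_0\le s\le TH .$$

It remains to bound from below the probability that $\langle w^{(s_0)}_{j,r},z\rangle\le-h\|w^{(s_0)}_{j,r}\|$ for all $j,r$. Since $s_0\to\infty$, the cosines at $s_0$ exceed $0.75$ within each class and $-0.55$ across classes. By Slepian's inequality, we may replace the normalized inner products by

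$$\sqrt{0.1}\,Z+j\sqrt{0.65}\,Z'+\tfrac12Y_{j,r},$$

where all variables are independent standard normals. These are all at most $-h$ when

$$|Z'|\le1,\qquad\max_{j,r}Y_{j,r}\le\sqrt{2\log(2m)},\qquad\sqrt{0.1}\,Z\le-h-1-\tfrac12\sqrt{2\log(2m)} .$$

This event has probability $m^{-2.5+o(1)}$. Subtracting $1/n\le m^{-4}$ proves the lemma. ∎

The cone depends on the training noise, so its measure alone does not show that it contains training examples.

**Lemma D.5.** With high probability, for each $j$, at least $0.2nm^{-3}/\lambda$ clean examples of class $j$ in $J$ have $\xi_i\in\mathcal K_{TH}$.

*Proof.* Condition on the initialization, all labels, and the noise vectors outside $J$. Let $J_j$ be the set of clean examples of class $j$ in $J$. By Lemma A.1(2), we may assume $|J_j|\ge0.44n/\lambda$.

Let $\mathcal G_s$ record which $i\in J$ have $\xi_i\notin\mathcal K_u$ for each $u\le s$, together with the values of those vectors. A vector in $\mathcal K_{s+1}$ activates no filter at iteration $s$. It therefore affects neither its example's margin nor the update at that iteration. By induction on $s\ge s_0$:

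- $W^{(s)}$ and $\mathcal K_{s+1}$ are $\mathcal G_s$-measurable.
- Given $\mathcal G_s$, the unrevealed vectors are independent with law $\nu(\cdot\mid\mathcal K_s)$.

Indeed, passing to $\mathcal G_{s+1}$ only tests each unrevealed vector against the known set $\mathcal K_{s+1}$, and reveals those outside it.

Let $\tau$ be the minimum of $TH$ and the first $s$ with $\nu(\mathcal K_{s+1})<m^{-3}$. This is a stopping time. For $i\in J_j$, put

$$X_i^{(s)}=\frac{\mathbf 1\{\xi_i\in\mathcal K_{s\wedge\tau}\}}{\nu(\mathcal K_{s\wedge\tau})}\le m^3 .$$

Each $X_i$ is a martingale starting at $1$. By conditional independence, so is $X_iX_{i'}$ for $i\ne i'$. Hence $\sum_{i\in J_j}X_i^{(TH)}$ has mean $|J_j|$ and variance at most $m^3|J_j|$.

Since $m^3=o(|J_j|)$, this sum is at least $|J_j|/2$ with high probability. It then has at least $m^{-3}|J_j|/2$ nonzero terms. By Lemma D.4, $\tau=TH$ with high probability. ∎

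*Proof of Theorem 3.3, case 1.* The examples in Lemma D.5 have $g_i=1/2+o(1)$ at every visit. By Markov's inequality, with high probability at most $nm^{-3.5}$ examples are flipped.

After the first epoch, $\gamma_{j,r}\ge0.15\alpha n$. If an epoch starts at or above this value, the flipped examples cannot bring $\gamma_{j,r}$ below $0.1\alpha n$ during it. By (D.4), the filter is then active on $j\mu$ throughout the epoch. Since $\lambda\le m^{1/8}$, the epoch increases $\gamma_{j,r}$ by at least

$$\alpha n\,(0.09m^{-3}/\lambda-m^{-3.5})\ge\alpha nm^{-3.5}.$$

So after $T$ epochs, $\gamma_{j,r}\|\mu\|^2\ge\sqrt m\,V$. By (D.5), $\|w_{j,r}\|\le2V$. Now (D.4) and Lemma A.3(1) bound the test error by $p+4/\sqrt m$.

The final margins are at least $\lambda^2-o(1)$ outside $D_0$, and at least $-o(1)$ on $D_0$. Since $|D_0|=o(n)$, we have $L_S=o(1)$. ∎

#### D.2.2 Networks Near the Critical Width

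*Proof of Theorem 3.3, case 2.* As $p=0$, each $\gamma_{j,r}$ is non-decreasing. It is at least $0.1\alpha n$ from iteration $H-1$ on. While Lemma A.2 applies, (D.4) shows that all filters of a class then receive equal signal updates. Since $\alpha n\|\mu\|^2=o(1)$, we have $G_j=\gamma_{j,r}\|\mu\|^2+o(1)$ for every $r$. The argument of Step 4 in Lemma D.3, with $\alpha$ in place of $\beta$, keeps $\gamma_{j,r}\|\mu\|^2\le(K+2)\lambda$. So, by induction, Lemma A.2 applies throughout.

We next find one example of each class that stays dead. Condition on $W^{(H-1)}$, whose cosines within each class are $c_*-o(1)$. By Slepian's inequality, as in Lemma D.2, and by Lemma B.2 with $h=1$, an example in $\mathcal I_{H-1}$ satisfies

$$y_i=j,\qquad j\langle\mu,\xi_i\rangle\le0,\qquad\langle w^{(H-1)}_{j,r},\xi_i\rangle\le-\|w^{(H-1)}_{j,r}\|\le-V/4\quad\text{for all }r$$

with probability at least $m^{-1/\kappa-o(1)}$. Since $Bm^{-1/\kappa-o(1)}\to\infty$, with high probability such an example $i_j$ exists for each $j$.

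Until $i_j$ revives, its inner products with the filters of class $j$ change in three ways.

1. Signal updates can only decrease them.
2. The rest of batch $H-1$ changes them by $o(V)$. Indeed, for each $i\in\mathcal I_{H-1}$, the vector $\sum_{i'\in\mathcal I_{H-1}\setminus\{i\}}\rho^{(H)}_{j,r,i'}y_{i'}\xi_{i'}$ is independent of $\xi_i$. Its norm is at most $2\alpha\sqrt{Bd}\le2V/\lambda^2$. With high probability, its inner product with $\xi_i$ has absolute value at most $2V/\lambda$, simultaneously for all $i,j,r$.
3. Later noise updates change them by at most $(2\alpha|D_0|+\alpha)\lambda\sqrt d$. This is $o(V)$, because $|D_0|\le nm^{-0.26}\le n^{0.48}$.

So $i_j$ stays dead. In each later epoch during which $G_j\le0.4$, it adds at least $0.35\alpha$ to every $\gamma_{j,r}$. After $T$ epochs, therefore, $j\langle w_{j,r},\mu\rangle\ge0.4-o(1)$. Lemma A.2 gives $\|w_{j,r}\|=o(1)$, so the test error is $o(1)$ by Lemma A.3(1).

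The final margins are again at least $\lambda^2-o(1)$ outside $D_0$ and at least $-o(1)$ on $D_0$. Hence $L_S=o(1)$. ∎
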